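# Paying for Independent Answers in Crowdsourcing with Strategic Copiers

Claude

*Autonomous unpublished manuscript*

***Abstract*—Truth discovery methods model copying as a fixed random process, but a paid worker can choose how to copy. We ask how much data a platform needs to make copying worthless. We consider $m$ binary tasks with uniform truths, $n$ independent peers of known accuracies, and a worker who may adaptively read $k$ of their answers on each task. For $n\ge 3k+2$, we construct an accuracy estimator that needs no ground truth, is unbiased for every independent worker, and rates every pure copier exactly as a random guesser in expectation. For fixed $k$, its variance is $\Theta(n^{\lceil k/2\rceil}/m)$, and no such estimator improves even the leading constant. When accuracies are public and payments may be negative, it makes independent work an equilibrium of a truthful reverse auction at no extra expected payment. For peers of equal accuracy $(1+\theta)/2$, we then show that telling copiers from an independent worker of a given accuracy takes $\Theta(n^D)$ tasks, for an integer $D$ that we characterize. As $k$ grows, $D/k$ tends to $1-\sqrt{1-\theta^2}$ if $\theta\le1/\sqrt2$ and to $1-1/(2\theta)$ otherwise, for every fixed imitated accuracy strictly between $1/2$ and $1$.**

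***Keywords—crowdsourcing; truth discovery; strategic copier; incentive mechanism; sample complexity***

## I. INTRODUCTION

Crowdsourcing platforms pay for several answers to the same task because independent errors cancel. A copier collects this payment without adding evidence. Jiang *et al.* [1] combine truth discovery with a reverse auction for crowds that contain copiers. Following Dong *et al.* [2], they compare workers in pairs and treat shared mistakes as evidence of copying.

The workers in [1] choose their bids strategically, but they copy according to a prescribed rule. The choice of rule matters. Suppose that all peers have accuracy $0.9$, and that a copier reads three of them and answers as in Table 1.

TABLE 1: A COPIER WHO PASSES EVERY PAIRWISE TEST

| Sources answering "yes" | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| Probability of reporting "yes" | 9/41 | 0 | 1 | 32/41 |

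When a given source is right, the copier is right with probability $0.81\cdot\frac{32}{41}+0.18=\frac{333}{410}$. When that source is wrong, she is right with probability $0.81+0.01\cdot\frac9{41}=\frac{333}{410}$. So in comparison with any one peer, even with the truths in hand, she is indistinguishable from an independent worker of accuracy about $0.81$.

This raises the question that we study: *can the platform deny all credit to a copier who chooses how to copy, and how many tasks does this take?*

There are three difficulties. The platform does not know the sources, which may change with every task. It has no ground truth. Finally, a worker may read first and then solve only the tasks on which her sources disagree.

Our contributions, all for binary tasks with uniform truths and independent peers of known accuracies, are the following.

- We construct an estimator that credits only independent work. Its worst-case variance is $\Theta(n^{\lceil k/2\rceil}/m)$ for fixed $k$, and it is asymptotically optimal, including the constant (Theorem 1).
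- We attach the estimator to any truthful reverse auction that has public accuracies and enough winners per task. Truthful bidding and independent work then form an equilibrium with unchanged expected payments, although realized payments may be negative (Theorem 2).
- For equally accurate peers, we show that detecting copiers who imitate a given accuracy takes $\Theta(n^D)$ tasks (Theorem 3), and we determine the limit of $D/k$ (Theorem 4).

The lower bounds hold even if the platform knows every truth. Thus a larger visible crowd makes copying harder to detect. The copier of Table 1, if she draws fresh sources for each task, escapes detection for order $n^2$ tasks.

Section II gives the model. Sections III and IV present the estimator and the auction, and Section V analyzes them. Section VI treats copiers who imitate a given accuracy. Section VII discusses earlier work, and Section VIII concludes.

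## II. SYSTEM MODEL

### A. Crowdsourcing Model

There are $m$ tasks with independent uniform truths $T_1,\dots,T_m\in\{\pm1\}$. A worker has *strength* $\gamma$ if solving a task gives her an answer that is correct with probability $(1+\gamma)/2$, independently of all other answers given the truths. This is the symmetric Dawid–Skene model [4]. An *independent worker* solves every task and reports the results.

We evaluate one worker, who reports $Y_1,\dots,Y_m\in\{\pm1\}$. Her $n$ *peers* are independent workers with known strengths $\theta_i\in[\theta_{\min},\theta_{\max}]\subset(0,1)$. Their answers to task $j$ form a vector $X_j\in\{\pm1\}^n$. We drop $j$ when discussing one task. We write $P_t$ and $E_t$ for the law of $X$ given $T=t$ and its expectation. Put

$$d=\Big\lceil \frac k2\Big\rceil,\qquad \lambda=\frac{1+\theta_{\max}}{1-\theta_{\max}},\qquad v_i=\frac{4\theta_i^2}{1-\theta_i^2},\qquad V=\sum_{i=1}^n v_i .$$

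The *degree* of a function on $\{\pm1\}^n$ is the degree of its multilinear polynomial, and $e_l$ is the $l$th elementary symmetric polynomial. Except in Section VI-C, asymptotics refer to $n\to\infty$ with $k\ge1$ and the strength bounds fixed, uniformly in $m$.

### B. Copying Model

**Definition 1.** (Strategies and copiers) *A $k$-strategy reads at most $k$ peer answers on each task, solves any subset of the tasks, and then reports on all tasks. Every decision may depend on private coins and on everything seen so far, on all tasks. A $k$-copier is a $k$-strategy that never solves a task.*

Reading is free. A worker with private cost $c$ for her $m$ tasks pays $c/m$ for each task that she solves. Workers maximize expected payment minus expected cost.

### C. Desirable Properties

An estimator $\Gamma$ of the worker's strength is a function of all reports. We want the following properties.

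- **Copy-proofness:** $E\Gamma=\gamma$ for the independent worker of every strength $\gamma\in[0,1]$, and $E\Gamma\le0$ for every $k$-copier.
- **Low variance:** The *variance* of $\Gamma$, meaning its largest variance over independent workers, is as small as possible.
- **Truthfulness:** If the other winners of the auction work independently, then no combination of a bid and a $k$-strategy is better than bidding the true cost and working independently.
- **Individual rationality:** That behavior has nonnegative expected utility.

## III. ACCURACY ESTIMATION

The idea is to reweight the data so that a copier's sources appear evenly split between the two possible truths. Her report is then uncorrelated with the truth, while an independent worker is unaffected. We first need a substitute for the unknown truth.

### A. Debiased Majority

Let $\mathrm{Maj}$ be the multilinear polynomial that equals the majority on $\{\pm1\}^{2h+1}$.

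**Lemma 1.** *Let $U_1,\dots,U_{2h+1}$ be functions of disjoint groups of peer answers, with $E_tU_b=t$ for all $b$ and both $t$. For every $f$ of degree at most $h$,*

$$E_t[\mathrm{Maj}(U)f]=t\,E_tf .$$

*Proof:* We may take $f$ to be a monomial, which meets at most $h$ groups. By independence and multilinearity, integrating out $h+1$ of the other groups replaces their arguments by $t$. The resulting multilinear polynomial equals $t$ on the cube, and hence everywhere. ∎

Suppose that $n\ge n_0:=2(k+d)+1$, and note that $n_0\le3k+2$. Choose $n_0$ disjoint groups of peers, each of odd size at least $\lfloor n/n_0\rfloor-1$. Let $M_b$ be the majority vote of group $b$, and let $\rho_b=E_+M_b>0$. Define

$$R=\mathrm{Maj}(M_1/\rho_1,\dots,M_{n_0}/\rho_{n_0}).$$

Lemma 1 gives

$$E_t[Rf]=t\,E_tf\qquad\text{whenever }\deg f\le k+d. \tag{1}$$

By Hoeffding's inequality, $\rho_b=1-e^{-\Omega(n)}$, and all $M_b$ equal $T$ with probability $1-e^{-\Omega(n)}$. Since $R$ is bounded for large $n$,

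$$E(R-T)^2=e^{-\Omega(n)}. \tag{2}$$

### B. Splitting the Sources Evenly

Let $P^w$ be the law under which each peer independently answers as if the truth were $-1$ with probability $w$, and as if it were $+1$ otherwise. If $\deg f\le2d$, its mean under $P^w$ is a polynomial of degree at most $2d$ in $w$. Write this mean as

$$F(w)=\sum_{s=0}^{2d}\beta_s\binom{2d}{s}w^s(1-w)^{2d-s},$$

and define $L(f)=\beta_d$. The functional $L$ is linear, and $L(1)=1$.

Let $P_{t,i}$ be the $i$th marginal of $P_t$, and put

$$\xi_i^t(x)=\frac{P_{-t,i}(x_i)}{P_{t,i}(x_i)}-1,\qquad W_t=\sum_{l=0}^d\frac{\binom dl}{\binom{2d}l}\,e_l(\xi^t).$$

Under $P_t$, the variables $\xi^t_i$ are independent, with mean $0$ and variance $v_i$.

**Lemma 2.** *The following hold for every $n$.*

*(a) If $\deg f\le2d$, then $E_+[W_+f]=E_-[W_-f]=L(f)$.*

*(b) If the event $C$ fixes at most $2d$ peer answers, then $L(\mathbf 1_C)\ge\lambda^{-d}\max_tP_t(C)$.*

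*Proof:* (a) The density of $P^w$ with respect to $P_+$ is $\prod_i(1+w\xi_i^+)$. So the coefficient of $w^l$ in $F$ is $E_+[f\,e_l(\xi^+)]$. Expanding $w^l(w+(1-w))^{2d-l}$ shows that the coefficient $\beta_d$ of $w^l$ is $\binom dl/\binom{2d}l$, which vanishes for $l>d$. This proves the claim for $t=+1$. The substitution $w\mapsto1-w$ exchanges the truths and preserves $\beta_d$.

(b) After padding with factors equal to $1$, we have $F(w)=\prod_{i=1}^{2d}((1-w)\alpha_i+w\alpha_i')$. Here $\prod\alpha_i=P_+(C)$, $\prod\alpha_i'=P_-(C)$, and $\lambda^{-1}\le\alpha_i/\alpha_i'\le\lambda$. Thus $\beta_d$ is the average of $\prod_{i\in H}\alpha_i'\prod_{i\notin H}\alpha_i$ over the $d$-element sets $H$. Each such product differs from $P_t(C)$ in at most $d$ factors. ∎

### C. The Estimator

---
**Algorithm 1: Copy-Proof Accuracy Estimation**

**Input:** peer answers and strengths, reports $Y_1,\dots,Y_m$, read limit $k$

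1: compute $\rho_1,\dots,\rho_{n_0}$;

2: **for each** task $j$, evaluate $g=\frac12(R+1)W_++\frac12(R-1)W_-$ at $X_j$;

3: **return** $\Gamma=\frac1m\sum_jY_j\,g(X_j)$.

---

The quantities $\rho_b$, $\mathrm{Maj}$ and $e_l$ can all be read from products of linear univariate polynomials. So the algorithm uses polynomially many arithmetic operations in $n$, $m$ and $k$.

If $\deg f\le k$, then $\deg(W_\pm f)\le k+d$. Hence (1) and Lemma 2(a) give the identity on which the analysis rests:

$$E_t[gf]=E_t[tW_tf]=t\,L(f). \tag{3}$$

## IV. REVERSE AUCTION DESIGN

In this section, all strengths are public and lie in $[\theta_{\min},\theta_{\max}]$, costs are private, and the winners answer after the auction.

Start with any deterministic reverse auction that is truthful and individually rational when work can be enforced. Let $\pi_i\ge0$ be its payment to winner $i$. We require every task to be assigned to at least $n_0+1$ winners. An example is the greedy auction of [1] with a fixed accuracy matrix, accuracy requirements of at least $n_0+1$, and no indispensable bidder.

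For each winner $i$, compute $\Gamma_i$ by Algorithm 1 on her tasks. On each task, use the other winners of that task as her peers. Pay her

$$\pi_i\Big(1+\lambda^d\Big(\frac{\Gamma_i}{\theta_i}-1\Big)\Big). \tag{4}$$

The factor $\lambda^d$ deters a worker from skipping only the tasks on which copying looks safe.

## V. MECHANISM ANALYSIS

We bound the mean of the score under every strategy, compute its variance, and prove a matching lower bound.

**Lemma 3.** *Let a worker of strength $\gamma$ use a $k$-strategy that leaves task $j$ unsolved with probability $s_j$. Then*

$$E[Y_jg(X_j)]\le\gamma(1-\lambda^{-d}s_j).$$

*This mean equals $\gamma$ for the independent worker and $0$ for every $k$-copier.*

*Proof:* Condition on the worker's coins and on all data of the other tasks, including the answers that she would obtain by solving them. Her behavior on task $j$ becomes a deterministic decision tree. It makes at most $k$ queries to $X$ and may query her own answer $Z$. Write its output as

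$$y(X,Z)=b(X)+Z\,a(X).$$

Both $y(\cdot,1)$ and $y(\cdot,-1)$ are decision trees of depth at most $k$, so $a$ and $b$ have degree at most $k$. Given $T=t$, the answer $Z$ is independent of $X$ and has mean $t\gamma$. By (3),

$$E[y\,g]=\tfrac12\sum_{t=\pm1}\big(t\,L(b)+\gamma L(a)\big)=\gamma L(a).$$

The independent worker has $a=1$, and a copier has $a=0$. In general,

$$1-a(x)=\mathbf 1[y(x,1)=-1]+\mathbf 1[y(x,-1)=1].$$

The right side is a sum of indicators of events $C$, each corresponding to a leaf and fixing at most $k$ peer answers. Every leaf reached without querying $Z$ occurs exactly once. By Lemma 2(b), $1-L(a)$ is at least $\lambda^{-d}$ times the probability of not querying $Z$. Averaging over the conditioning completes the proof. ∎

**Lemma 4.** *$Eg^2=(1+o(1))\,V^d\big/\big(d!\binom{2d}d^2\big)$.*

*Proof:* We have $g-TW_T=\frac12(R-T)(W_++W_-)$ and $|W_\pm|=O(n^d)$. By (2), $E(g-TW_T)^2=o(1)$. Orthogonality gives

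$$E_tW_t^2=\sum_{l=0}^d\binom dl^2\binom{2d}l^{-2}e_l(v).$$

The $v_i$ lie in a compact subset of $(0,\infty)$, so $e_l(v)=(1+o(1))V^l/l!$. The term $l=d$ dominates. ∎

**Lemma 5.** *Every copy-proof estimator, even one that may use the truths, has variance at least $(1-o(1))\,V^d\big/\big(m\,d!\binom{2d}d^2\big)$.*

*Proof:* We first construct a copier. For a set $S$ of peers, write $v_S=\prod_{i\in S}v_i$. For $|S|=2d-1\le k$, put

$$\nu_S=\frac{v_S}{e_{2d-1}(v)},\qquad G_S(x)=\mathrm{Maj}\big((x_i/\theta_i)_{i\in S}\big),\qquad f=\sum_S\nu_SG_S .$$

The formula $\mathrm{Maj}(u)=\sum_z\mathrm{Maj}(z)\prod_i\frac{1+z_iu_i}2$, where $z$ ranges over the cube, gives $|G_S|\le\theta_{\min}^{-(2d-1)}$. So for small $\gamma>0$, a copier can draw a fresh $S\sim\nu$ on each task and report a sign with mean $\gamma G_S(X)$.

Let $E^0$ denote expectation for the independent worker of strength $0$. Comparing this copier with the independent worker of strength $\gamma$, copy-proofness gives

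$$\gamma\le E^0\Big[\Gamma\cdot\Big(\prod_j(1+\gamma Y_jT_j)-\prod_j(1+\gamma Y_jf(X_j))\Big)\Big].$$

Divide by $\gamma$, let $\gamma\to0$, and apply the Cauchy–Schwarz inequality:

$$1\le E^0\Big[\Gamma\sum_jY_j(T_j-f(X_j))\Big]\le\sqrt{E^0\Gamma^2\cdot m\,E(f-T)^2}. \tag{5}$$

Since $E^0\Gamma=0$, it remains to compute $E(f-T)^2$.

Under $P_t$, the variables $\eta_i=(1-tx_i/\theta_i)/2$ are independent, with mean $0$ and variance $1/v_i$. The function $1-tG_S$ is the multilinear polynomial in $(\eta_i)_{i\in S}$ that equals $2\cdot\mathbf 1[\sum\eta_i\ge d]$ on $\{0,1\}^S$. Its coefficient $c_l$ on each monomial of degree $l$ depends only on $l$ and $d$. Moreover, $c_l=0$ for $l<d$, and $c_d=2$. Hence

$$E_t(f-t)^2=\sum_{l=d}^{2d-1}c_l^2\sum_{|U|=l}\frac{\nu(S\supseteq U)^2}{v_U}.$$

Uniformly over sets $U$ of size $l$,

$$\nu(S\supseteq U)=(1+o(1))\frac{(2d-1)!}{(2d-1-l)!}\cdot\frac{v_U}{V^l}.$$

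So level $l$ contributes $O(n^{-l})$, and

$$E(f-T)^2=(1+o(1))\,4\Big(\frac{(2d-1)!}{(d-1)!}\Big)^2\frac{e_d(v)}{V^{2d}}=(1+o(1))\,\frac{d!\binom{2d}d^2}{V^d}.$$

Substituting into (5) proves the lemma. ∎

For an independent worker, Algorithm 1 has variance $(Eg^2-\gamma^2)/m$. Lemmas 3–5 therefore yield our first result.

**Theorem 1.** *For $n\ge n_0$, Algorithm 1 is copy-proof and uses no ground truth. Every $k$-copier has expected score exactly $0$, and no $k$-strategy has expected score above the worker's strength. For fixed $k$, the variance of Algorithm 1 and the least variance of any copy-proof estimator, with or without the truths, are both*

$$(1+o(1))\,\frac{V^{d}}{m\,d!\binom{2d}{d}^2},\qquad d=\lceil k/2\rceil .$$

**Theorem 2.** *In the setting of Section IV, the payments (4) are truthful and individually rational against all $k$-strategies. In this equilibrium, the winners and expected payments are those of the original auction.*

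*Proof:* Fix the other bids, and suppose that worker $i$ wins with some bid. Let $\phi$ be the expected fraction of her tasks that she solves. Lemma 3 gives $E\Gamma_i/\theta_i\le1-\lambda^{-d}(1-\phi)$. Her expected payment is therefore at most $\phi\pi_i$, and it equals $\pi_i$ under independent work.

With cost $c_i$, her utility is at most $\phi(\pi_i-c_i)\le\max\{\pi_i-c_i,0\}$. The original auction is truthful and individually rational, so this is at most her utility from a true bid in that auction. A true bid followed by independent work attains that utility. ∎

## VI. COPIERS WHO IMITATE A GIVEN ACCURACY

The copier in Lemma 5 imitates a weak worker. We now ask how long a copier can pass as a strong one. Throughout this section, all peers have strength $\theta\in(0,1)$, and the imitated strength $\gamma\in(0,1)$ is fixed. Put $p=(1+\theta)/2$ and $q=1-p$. We also use $P_t$ for the law of any fixed number of peer answers.

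### A. Forgeries

**Definition 2.** (Forgery) *A function $f:\{\pm1\}^k\to[-1,1]$ is an $h$-forgery if $E_t[fu]=t\gamma E_tu$ for both $t$ and all $u$ of degree at most $h$. Let $D=D(k,\theta,\gamma)$ be the least $h\ge0$ for which no $h$-forgery exists.*

In words, a report with mean $f$ has the same joint law with the truth and any $h$ sources as an independent report of strength $\gamma$.

A $d$-forgery would give $L(f)=\gamma$ and $L(f)=-\gamma$ by Lemma 2(a). Hence $D\le d$. If $\gamma\le\theta^{2d-1}$, then $\gamma\,\mathrm{Maj}(x_1/\theta,\dots,x_{2d-1}/\theta)$ is a $(d-1)$-forgery by Lemma 1, so $D=d$.

Let $\mathcal K$ be the set of symmetric odd functions from $\{\pm1\}^k$ to $[-1,1]$.

**Lemma 6.** *If an $h$-forgery exists, then one exists in $\mathcal K$. This happens if and only if every symmetric $W$ of degree at most $h$ satisfies*

$$\gamma E_+W\le\max_{f\in\mathcal K}E_+[fW].$$

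*Proof:* Average a forgery over permutations and over the map $f(x)\mapsto-f(-x)$. For $f\in\mathcal K$, it suffices to check Definition 2 for $t=+1$ and symmetric $u$. So a forgery exists exactly when the functional $W\mapsto\gamma E_+W$ lies in the compact convex set of functionals $W\mapsto E_+[fW]$, $f\in\mathcal K$. The separating hyperplane theorem finishes the proof. ∎

### B. The Number of Tasks

**Lemma 7.** *Suppose that $D\ge1$. There is a $k$-copier, acting independently across tasks, whose law of $(T,X,Y)$ has $\chi^2$-divergence $O(n^{-D})$ from that of the independent worker of strength $\gamma$.*

*Proof:* Take a $(D-1)$-forgery $f\in\mathcal K$, and apply it to a fresh uniform $k$-set of peers on each task. Given $X$, the report has mean $\bar f(X)$, the average of $f$ over all $k$-sets.

Expand $f-t\gamma$ in the $P_t$-orthogonal basis $\prod_{i\in U}\xi_i^t$. Only levels $D\le|U|\le k$ occur. Averaging over $k$-sets multiplies the squared norm of level $l$ by $\binom kl/\binom nl$. The divergence is therefore $E(\bar f-\gamma T)^2/(1-\gamma^2)=O(n^{-D})$. ∎

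**Lemma 8.** *For $n\ge n_0$, there is a test that uses no truths and errs with probability $O(n^D/m)$, both on the independent worker of strength $\gamma$ and on every $k$-copier.*

*Proof:* By Lemma 6, some $W=\sum_{l\le D}a_le_l(\xi^+)$ on $k$ variables satisfies

$$\Delta:=\gamma a_0-\max_{f\in\mathcal K}E_+[fW]>0.$$

Neither $W$ nor $\Delta$ depends on $n$. Using all $n$ peers, define

$$W_t'=\sum_{l\le D}a_le_l(\xi^t),\qquad g'=\tfrac12\sum_t(R+t)W_t'.$$

As in Lemma 4, $Eg'^2=O(n^D)$. Since $D\le d$, equation (1) gives $E_t[g'u]=tE_t[W_t'u]$ whenever $\deg u\le k$.

The test accepts if $\frac1m\sum_jY_jg'(X_j)\ge\gamma a_0-\Delta/2$. For the independent worker, this statistic has mean $\gamma a_0$ and variance $O(n^D/m)$, so Chebyshev's inequality applies.

Now fix a $k$-set $S$. The $\xi_i^t$ have mean zero under $P_t$, so $E_t[g'\mid X_S=x]=tW(tx)$. Thus

$$\mu(x):=E[g'\mid X_S=x]=E[TW(Tx)\mid X_S=x]$$

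is symmetric and odd, and it depends on neither $S$ nor $n$. Since $\operatorname{sgn}\mu\in\mathcal K$,

$$E|\mu(X_S)|=E_+[W\operatorname{sgn}\mu]\le\gamma a_0-\Delta .$$

Consider any copier. By adding unused reads, assume that she reads exactly $k$ distinct peers on each task. Let $x_j$ list the values read on task $j$, in order. Given the truths and the past, every new read has strength $\theta$, whichever peer she chooses. Hence the $x_j$ are independent and distributed as $X_S$. Her statistic is at most

$$\frac1m\sum_j|\mu(x_j)|+\frac1m\sum_jY_j\big(g'(X_j)-\mu(x_j)\big).$$

The first term has mean at most $\gamma a_0-\Delta$ and variance $O(1/m)$.

For the second term, condition on her coins and all her reads. This fixes the reports and, on each task, the values of $k$ specified answers. The tasks remain independent, and $g'(X_j)$ has conditional mean $\mu(x_j)$. So the second term has mean zero and variance at most $Eg'^2/m$. Applying Chebyshev's inequality to both terms proves the lemma. ∎

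**Theorem 3.** *Fix $k$, $\theta$, $\gamma$ and $\varepsilon\in(0,1/2)$. The least number of tasks with which a test can accept the independent worker of strength $\gamma$ and reject every $k$-copier, each with probability at least $1-\varepsilon$, is $\Theta(n^D)$. This holds whether or not the test knows the truths.*

*Proof:* Lemma 8 gives the upper bound. The lower bound is trivial if $D=0$. Otherwise, Kullback–Leibler divergence is additive and is at most $\chi^2$-divergence. By Pinsker's inequality, the copier of Lemma 7 is within total variation distance $O(\sqrt{m/n^D})$ of the independent worker. A test requires distance at least $1-2\varepsilon$. ∎

**Corollary 1.** *Let the worker have strength $\gamma$ and cost $c>0$.*

*(a) Fix $\Lambda>1$. The least $m$ for which some payment in $[0,\Lambda c]$ makes independent work at least as profitable as every $k$-copier is $\Theta(n^D)$.*

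*(b) If $D\ge1$, every payment that makes independent work optimal among $k$-strategies has variance $\Omega(c^2n^D/m)$ under independent work.*

*Proof:* (a) Pay $\Lambda c$ on acceptance, choosing $\varepsilon$ with $(1-2\varepsilon)\Lambda\ge1$. Conversely, any such payment requires total variation distance at least $1/\Lambda$ from every copier.

(b) Let $\ell_j$ be the likelihood ratio on task $j$ of the copier in Lemma 7. Imitating that copier independently on each task with probability $\epsilon$ saves $\epsilon c$. It changes the law by the factor $\prod_j(1+\epsilon(\ell_j-1))$. Differentiating at $\epsilon=0$ and applying Cauchy–Schwarz, the payment $\pi$ satisfies

$$c\le-\operatorname{Cov}\Big(\pi,\sum_j\ell_j\Big)\le\sqrt{\operatorname{Var}\pi\cdot O(mn^{-D})}.\qquad∎$$

### C. Growth of the Exponent

We now let $k\to\infty$. Write $\bar\theta=\sqrt{1-\theta^2}$ and

$$\kappa(\theta)=\begin{cases}1-\bar\theta,&\theta\le1/\sqrt2,\\[2pt] 1-\dfrac1{2\theta},&\theta\ge1/\sqrt2.\end{cases}$$

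**Lemma 9.** *If $\delta>\kappa(\theta)$, then no $\lfloor\delta k\rfloor$-forgery exists for large $k$.*

*Proof:* We use a low-degree weight to turn $P_+$ into a law under which the sources are nearly tied.

Let $\beta=\min\{1,1/(2\theta^2)\}>1/2$, $K=\lceil\beta k\rceil$, $p'=k/(2K)$ and $q'=1-p'$. Under the law $Q$, the first $K$ answers independently equal $+1$ with probability $p'$, and the others equal $-1$. Then

$$\varphi:=\sqrt{dQ/dP_+}=\prod_{i\le K}\omega(x_i)\prod_{i>K}\frac{\mathbf 1[x_i=-1]}{\sqrt q},$$

where $\omega(1)=\sqrt{p'/p}$ and $\omega(-1)=\sqrt{q'/q}$. We have $E_+\omega^2=1$ and $E_+\omega=a:=\sqrt{pp'}+\sqrt{qq'}$.

Expand the first product into orthogonal terms by writing $\omega=a+(\omega-a)$. The squared norm of level $l$ is $\Pr[\mathrm{Bin}(K,1-a^2)=l]$. Obtain $\psi$ from $\varphi$ by deleting the levels above $K(1-a^2)+k^{2/3}$. Then $E_+(\psi-\varphi)^2=o(1)$, so $E_+|\psi^2-\varphi^2|=o(1)$.

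Squaring does not raise the degree of the indicator factors. Hence

$$\deg\psi^2\le k-K(2a^2-1)+o(k).$$

With $\theta'=2p'-1\to1/\beta-1$, we have $2a^2-1=\theta\theta'+\bar\theta\sqrt{1-\theta'^2}$. This tends to $\bar\theta$ if $\beta=1$, and to $\theta$ if $\beta=1/(2\theta^2)$. In both cases, $\deg\psi^2\le(\kappa(\theta)+o(1))k$.

A $\lfloor\delta k\rfloor$-forgery $f\in\mathcal K$ would therefore satisfy $E_+[f\psi^2]=\gamma E_+\psi^2$, and so $E_Qf=\gamma+o(1)$. Under $Q$, however, the number $s$ of $+1$ answers is binomial with mean $k/2$ and variance $\Theta(k)$. By the local limit theorem, the laws of $s$ and $k-s$ are at total variation distance $o(1)$. Since $f$ is symmetric and odd, $E_Qf=o(1)$. This is a contradiction. ∎

For the converse we use a form of the uncertainty principle on the cube. For $u\in\mathbb R^2$, let

$$\sigma(u)=\begin{pmatrix}u_1&u_2\\u_2&-u_1\end{pmatrix},$$

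which has eigenvalues $\pm|u|$. On $(\mathbb R^2)^{\otimes N}$, let $J(u)$ be the sum of $\sigma(u)$ acting on each of the $N$ factors. Let $\Pi(u,a)$ be the orthogonal projection onto the eigenspaces of $J(u)$ with eigenvalues at least $aN$.

**Lemma 10.** *If $|u+v|<a+b$, then $\|\Pi(u,a)\Pi(v,b)\|\le e^{-\Omega(N)}$.*

*Proof:* For $\epsilon>0$, factor the product as

$$\big(\Pi(u,a)e^{-\epsilon J(u)}\big)\big(e^{\epsilon\sigma(u)}e^{\epsilon\sigma(v)}\big)^{\otimes N}\big(e^{-\epsilon J(v)}\Pi(v,b)\big).$$

Its norm is at most $\big[e^{-\epsilon(a+b)}(1+\epsilon|u+v|+O(\epsilon^2))\big]^N$. For a small fixed $\epsilon$, the bracket is less than $1$. ∎

**Lemma 11.** *If $0<\delta<\kappa(\theta)$, then a $\lfloor\delta k\rfloor$-forgery exists for large $k$.*

*Proof:* Let $h=\lfloor\delta k\rfloor$. A symmetric $W$ of degree at most $h$ is a polynomial $W(s)$ of degree at most $h$ in the number $s$ of $+1$ answers. Put

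$$A_s=\binom ksp^sq^{k-s}W(s),\qquad \|A\|_1=\sum_s|A_s|.$$

We claim that, uniformly in $W$,

$$\sum_{s\le k/2}|A_s|\le e^{-\Omega(k)}\|A\|_1. \tag{6}$$

This suffices by Lemma 6, because for large $k$ it gives

$$\max_{f\in\mathcal K}E_+[fW]=\sum_{s>k/2}|A_s-A_{k-s}|\ge(1-o(1))\|A\|_1\ge\gamma E_+W.$$

*Case 1: $\theta\ge1/\sqrt2$.* Here $(1-\delta)\theta>1/2$. The polynomial $A(z)=\sum_sA_sz^s$ is obtained by applying $W(z\frac{d}{dz})$ to $(q+pz)^k$. It is therefore divisible by $(q+pz)^{k-h}$.

The function $B(z)=(q+pz)/(p+qz)$ has modulus $1$ on the unit circle, and $A/B^{k-h}$ is a polynomial. By the maximum principle, $|A(z)|\le\|A\|_1|B(z)|^{k-h}$ in the unit disk. Also,

$$1-|B(z)|^2=\frac{\theta(1-|z|^2)}{|p+qz|^2},$$

so $|B(z)|\le B(r)<1$ on the circle $|z|=r<1$. For $s\le k/2$, Cauchy's estimate gives

$$|A_s|\le\big(r^{-1/2}B(r)^{1-\delta}\big)^k\|A\|_1.$$

At $r=1$, the base equals $1$ and has derivative $(1-\delta)\theta-1/2>0$. Taking $r$ slightly below $1$ proves (6).

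*Case 2: $\theta<1/\sqrt2$.* Here $1-\delta>\bar\theta>\theta$. Let $N=2k$, and let $|x|$ count the $+1$ entries of $x\in\{\pm1\}^N$. Regard

$$\psi(x)=\sqrt{P_+(x)}\;W(|x|/2)$$

as a vector in $(\mathbb R^2)^{\otimes N}$, with the coordinate $+1$ listed first. Vandermonde's identity and log-concavity give $\binom ks^2\le\binom{2k}{2s}\le(k+1)\binom ks^2$. Hence

$$A_s^2\le\sum_{|x|=2s}\psi(x)^2\le(k+1)A_s^2. \tag{7}$$

Let $u=(\theta,\bar\theta)$. The reflection $\sigma(u)$ fixes $(\sqrt p,\sqrt q)$. Since $W$ has degree at most $h$, the vector $\psi$ is a sum of product vectors in which at least $N-h$ factors equal $(\sqrt p,\sqrt q)$. It thus lies in eigenspaces of $J(u)$ with eigenvalues at least $N-2h\ge(1-\delta)N$. That is, $\Pi(u,1-\delta)\psi=\psi$.

We apply Lemma 10 twice. First take $v=(-\theta,0)$ and $b=0$. Then $\Pi(v,0)$ restricts to $|x|\le k$, and $|u+v|=\bar\theta<1-\delta$. Therefore

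$$\sum_{|x|\le k}\psi(x)^2\le e^{-\Omega(k)}\|\psi\|^2. \tag{8}$$

Next take $v=(\theta,-\bar\theta)$ and $b=1-\delta$. The reflection $\sigma(v)$ fixes $(\sqrt p,-\sqrt q)$, so $\Pi(v,1-\delta)$ fixes the vector $(-1)^{|x|}\psi(x)$. Since $|u+v|=2\theta<2(1-\delta)$,

$$\Big|\sum_x(-1)^{|x|}\psi(x)^2\Big|\le e^{-\Omega(k)}\|\psi\|^2.$$

For large $k$, the even values of $|x|$ thus carry at least a third of $\|\psi\|^2$. By (7), $\|\psi\|^2\le3(k+1)\|A\|_1^2$. Finally, (7) and (8) give

$$\sum_{s\le k/2}A_s^2\le e^{-\Omega(k)}\|A\|_1^2,$$

and the Cauchy–Schwarz inequality yields (6). ∎

An $h$-forgery is also a forgery of every lower order. Lemmas 9 and 11 therefore determine the growth of $D$.

**Theorem 4.** *For all fixed $\theta,\gamma\in(0,1)$,*

$$\lim_{k\to\infty}\frac{D(k,\theta,\gamma)}k=\kappa(\theta).$$

The limit does not depend on $\gamma$. To first order in $k$, the exponent for imitating a worker of accuracy $0.99$ is the same as for accuracy $0.51$. Table 2 evaluates the limit.

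TABLE 2: LIMITING EXPONENT PER ANSWER READ

| Peer accuracy | 0.6 | 0.7 | 0.8 | 0.9 | 0.95 |
|---|---|---|---|---|---|
| $\kappa$ | 0.020 | 0.083 | 0.200 | 0.375 | 0.444 |

## VII. RELATED WORK

### A. Truth Discovery with Copiers

Dong *et al.* [2] introduced the Bayesian pairwise model of copying used in [1], and extended it to more complex copying relationships in [3]. Traganitis and Giannakis [5] detect adversaries from the agreement structure of the crowd. These works give no guarantee against a copier who adapts her rule to the detector.

Related attacks occur in traitor tracing. Furon and Pérez-Freire [13] describe collusions by Bernstein polynomials and find attacks that cancel single-user evidence at some code biases. Nuida *et al.* [14] use quadrature with $\lceil c/2\rceil$ biases against $c$ colluders. A code designer chooses the biases, whereas our platform faces two fixed laws and must use correlations of higher order. Rassouli *et al.* [15] disclose a latent feature while remaining independent of each sample. Forgeries instead require conditional independence from sets of samples, given the latent truth.

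Several of our tools are standard. The debiasing in Lemma 1 resembles that in surrogate scoring rules [12], and Lemma 2(a) is a two-point Hermite-type identity. Lemma 5 uses a Cramér–Rao argument. Lemma 6 is linear programming duality, as in bounded indistinguishability [16]. Lemma 7 uses Hoeffding's variance formula for U-statistics [17]. Lemma 10 is in the spirit of the uncertainty principle in [18], and (6) is a restricted-range inequality of the kind studied by Mhaskar and Saff [19].

### B. Incentives against Cheap Information

Peer prediction [6], [7] rewards agreement without verification. Gao *et al.* [8] show how cheap signals undermine it. Kong and Schoenebeck [9] and Zhang *et al.* [10] respond by conditioning on cheap information available to the platform.

The closest recent work is the Speakeasy mechanism of Yu and Zhang [11], which penalizes similarity to cheap sources. It handles arbitrary combinations of sources when the sources are mutually independent. For correlated sources, it handles one source per report, under a contraction assumption. It also addresses equilibrium selection, which we do not. Our model is more specific, but our guarantee is exact for adaptive combinations of sources that are correlated through the truth.

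We know of no earlier work that determines how the cost of deterring such copiers grows with the size of the crowd.

## VIII. CONCLUSION

For binary tasks with uniform truths and independent peers of known accuracies, copying $k$ answers per task can be made exactly worthless in expectation. The optimal variance of a copy-proof estimator is of order $n^{\lceil k/2\rceil}/m$. For equally accurate peers, imitating a fixed accuracy can be detected with $\Theta(n^D)$ tasks and no fewer, where $D=(\kappa(\theta)+o(1))k$. Gold answers do not reduce these orders, but exposing fewer peers to each worker does.

Our guarantees concern one deviating worker and do not cover unknown peer accuracies or coalitions. One quantitative gap also remains. When the worker's own accuracy is known, we place the least variance of an equilibrium payment between orders $c^2n^D/m$ and $c^2n^{\lceil k/2\rceil}/m$. We have not determined its exponent when $D<\lceil k/2\rceil$.
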